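# Discarding Task-irrelevant Information from a Computational Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view account of self-supervised learning asks a representation to extract what two views share and to discard the rest. We show that the first goal can be easy while the second is computationally impossible. Assuming one-way permutations, we construct views that are exactly redundant and exactly conditionally independent, so that information theory predicts no loss and no compression gap. A linear encoder with an inner-product critic maximizes the contrastive objective, and an efficient likelihood model accounts for all of the mutual information, both up to negligible error. Nevertheless, a polynomial-size encoder that keeps a fraction $\rho$ of the task-irrelevant information attains, with any efficient head, at most a fraction $\rho+o(1)$ of either objective. Erasing inputs at random achieves this trade-off, so no efficient encoder discards selectively. Under the decisional Diffie–Hellman assumption, the same trade-off holds for views that consist almost entirely of irrelevant information. We also show that one-way functions are necessary for such examples, and that an accurate conditional generator makes discarding efficient.

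## 1 Introduction

Tsai et al. (2021) describe self-supervised learning (SSL) through an input $X$, a self-supervised signal $S$ and a representation $Z$ of the input. The representation should be *sufficient*, maximizing $I(Z;S)$, and *minimal*, minimizing $H(Z|S)$. Contrastive and forward predictive objectives serve the first goal, and they propose an inverse predictive objective for the second. Their analysis names two obstacles for a task $T$: the information $I(X;T|S)$ that may be lost, and the compression gap $I(X;S|T)$.

An encoder must also be computable. Suppose that both obstacles vanish, and that efficient models already extract all the shared information. *Can an efficient encoder then discard the rest?*

Our first contribution is a negative answer, with the exact trade-off. We construct sources on which no efficient encoder does better than keeping the whole input with some probability and erasing it otherwise. The bound covers randomized encoders of any architecture and any polynomial output length. It does not depend on how the encoder was found, so labels and unlimited training do not help. This differs from the familiar observation that encrypted information cannot be used: in our sources, efficient models use all of $I(X;S)$.

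Our second contribution locates the boundary of this phenomenon. Every such source yields an injective one-way function, so a hardness assumption is unavoidable. Moreover, the obstruction disappears if one view can be *generated* from the other. Contrastive learning, likelihood evaluation and conditional generation target the same mutual information, but only the last guarantees that irrelevant information can be removed.

## 2 A Multi-view Computational Framework

**Notations.** Logarithms are in base 2. All objects depend on a parameter $\kappa\to\infty$. *Efficient* means computed by randomized circuits of size polynomial in $\kappa$. Circuits may draw uniform integers from a given range, which coin flips simulate with negligible error. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\kappa^{-\omega(1)}$. Two laws are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly. *Distance* means total variation distance. All proofs are in the appendices.

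### 2.1 Multi-view and Hardness Assumptions

We work in the setting most favorable to the multi-view theory.

**Definition 1 (Ideal source).** Let $\mathcal T$ and $\mathcal U$ be efficiently samplable sets of *classes* and *styles*, each of size at least $2^\kappa$. Let $\mathsf{view}$ be an efficient deterministic injective map on $\mathcal T\times\mathcal U$, with image $\mathcal X$. For independent uniform $T,U,U'$, put
$$X=\mathsf{view}(T,U),\qquad S=\mathsf{view}(T,U').$$
We write $\tilde S$ for a copy of $S$ that is independent of everything else.

For an ideal source,
$$I(X;T|S)=I(X;S|T)=0,\qquad I(X;S)=H(T),\qquad H(X|S)=H(U).$$
Thus $Z=T$ is minimal and sufficient, with no loss and no compression gap.

Each of our two constructions uses one standard assumption.

**Assumption 1 (Injective pseudorandom generators).** For every polynomially bounded $\ell>\kappa$, there is an efficient deterministic injective $G:\{0,1\}^\kappa\to\{0,1\}^\ell$ whose output on a uniform input is indistinguishable from uniform.

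This follows from any one-way permutation (Blum & Micali, 1984; Yao, 1982; Goldreich & Levin, 1989).

**Assumption 2 (Decisional Diffie–Hellman).** There are groups $\mathbb G=\langle g\rangle$ of prime order $p\ge 2^\kappa$, with unique encodings and efficient operations, such that $(g^\sigma,g^b,g^{\sigma b})$ is indistinguishable from uniform for uniform $\sigma,b\in\mathbb F_p$.

### 2.2 Computing Minimal and Sufficient Representations

For a possibly randomized encoder $Z=F(X)$, the fraction of irrelevant information that it retains is
$$\rho(Z)=\frac{I(Z;X|T)}{H(X|T)}=\frac{I(Z;X|S)}{H(X|S)}.$$
For a deterministic encoder, the numerator equals the quantity $H(Z|S)$ that Tsai et al. minimize.

We measure usefulness by one-shot verification: given $Z$ and one uncompressed reference view, decide whether their classes agree. A test $D$ has advantage
$$\mathrm{Adv}(Z;D)=\Pr[D(Z,S)=1]-\Pr[D(Z,\tilde S)=1].$$

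**Definition 2 (Transparent and rigid sources).** An ideal source is *transparent* if some efficient deterministic test $\mathsf{Eq}(x,s)$ rejects all pairs from different classes and, for every $x$, accepts all but a negligible fraction of the views in the class of $x$. It is *rigid* if every efficient encoder and every efficient test satisfy
$$\mathrm{Adv}(Z;D)\le\rho(Z)+o(1).\tag{1}$$

**Theorem 1 (Extracting does not imply discarding).** *Under Assumption 1, there is an ideal source with the following properties.*

1. *It is transparent.*
2. *A fixed block $\Phi(x)$ of the coordinates of a view has constant Euclidean norm. For some $\Gamma\ge\kappa$, except with negligible probability,*
$$\langle\Phi(X),\Phi(S)\rangle\ge\Gamma\qquad\text{and}\qquad\langle\Phi(X),\Phi(\tilde S)\rangle\le\Gamma/2.$$
3. *It is rigid, with error term $O(\log\kappa/\kappa)$ in (1).*

By part 2, cosine nearest neighbors on a linear feature map solve one-shot classification among polynomially many random classes. By part 3, every efficient encoder that supports nearly perfect efficient verification retains nearly all the irrelevant information.

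The next theorem shows that the irrelevant information can make up nearly the whole input.

**Theorem 2 (A compression gap of nearly the whole input).** *Under Assumption 2, there is a transparent and rigid ideal source with $H(T)\le(2/\kappa)H(X|T)$. The error term in (1) is $O(1/\kappa)$.*

On this source the minimal sufficient representation has entropy $o(H(X))$. Yet an efficient encoder and test with advantage $1-o(1)$ require $I(Z;X|T)\ge(1-o(1))H(X)$.

**Proposition 1 (Consequences of rigidity).** *On any rigid ideal source:*

1. *Every efficient deterministic $F$ satisfies $\Pr[F(X)=F(S)]\le\Pr[F(X)=F(\tilde S)]+o(1)$. In particular, no such $F$ is minimal and sufficient.*
2. *Every efficient algorithm inverts $\mathsf{view}$ with probability $o(1)$.*

Part 2 says that $\mathsf{view}$ is an injective weak one-way function. Hence Assumption 1 is close to necessary.

### 2.3 Consequences for Contrastive and Predictive Objectives

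We allow arbitrary efficient heads with deterministic rational outputs. A *critic* is a positive function $C(z,s)$. A *predictor* is a nonnegative function $Q(s|z)$ with $\sum_{s\in\mathcal X}Q(s|z)\le1$. Let $S_1=S$, and let $S_2,\dots,S_n$ be independent negatives, where $n\to\infty$ is polynomially bounded. Define
$$\mathrm L_{CL}(Z;C)=\mathbb E\log\frac{C(Z,S_1)}{\frac1n\sum_{j=1}^nC(Z,S_j)},\qquad \mathrm L_{FP}(Z;Q)=H(S)+\mathbb E\log Q(S|Z).$$
The first is the contrastive objective of Oord et al. (2018), and is at most $\log n$. The second is the forward predictive objective, shifted so that it is at most $I(X;S)$.

**Theorem 3 (The exact trade-off for efficient encoders).** *On any transparent and rigid ideal source:*

1. *With $Z=X$, efficient heads attain $\mathrm L_{CL}\ge\log n-\mathrm{negl}$ and $\mathrm L_{FP}\ge I(X;S)-\mathrm{negl}$. On the source of Theorem 1, the inner-product critic $2^{\langle\Phi(x),\Phi(s)\rangle}$ also attains the first bound.*
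2. *Every efficient encoder, critic and predictor satisfy*
$$\mathrm L_{CL}\le(\rho(Z)+o(1))\log n,\qquad \mathrm L_{FP}\le(\rho(Z)+o(1))\,I(X;S).$$
3. *For each rational $\rho\in[0,1]$, the encoder that outputs $X$ with probability $\rho$, and an erasure symbol otherwise, has $\rho(Z)=\rho$. It attains both bounds in part 2, and (1), up to the $o(1)$ terms.*

**Composing the objectives.** Tsai et al. interpret their composite loss as a Lagrangian for minimal sufficiency. Suppose that the compression term could be evaluated exactly. For every weight $\lambda\ge0$, part 2 gives
$$\mathrm L_{FP}-\lambda I(Z;X|S)\le\max\{0,\ I(X;S)-\lambda H(X|S)\}+o(I(X;S)).$$
The two entries in the maximum are the values of the constant encoder and the identity encoder. No choice of $\lambda$ produces a useful compromise between them, although $Z=T$ has value $I(X;S)$ for every $\lambda$. The analogous statement holds for $\mathrm L_{CL}$.

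### 2.4 When Discarding Is Efficient

The predictor in Theorem 3 evaluates likelihoods, but it does not produce samples. This distinction is essential.

**Theorem 4 (Generating implies discarding).** *Consider an ideal source with $N$-bit views. Let $Q(\cdot|x)$ be a distribution on $\{0,1\}^N$ for each $x$, with excess loss $\Delta=I(X;S)-\mathrm L_{FP}(X;Q)$.*

1. *If $Q(\cdot|x)$ is efficiently samplable, then $Z\sim Q(\cdot|X)$ satisfies $\rho(Z)\le\sqrt\Delta+1/\kappa$. For every test $D$, it has $\mathrm{Adv}(Z;D)\ge\mathrm{Adv}(X;D)-2\sqrt\Delta$.*
2. *Suppose the next-bit probabilities of $Q$ are efficiently computable dyadic numbers, and put $\delta=\sqrt{N\Delta}$. Then there are an efficient deterministic encoder with $\rho(Z)\le\delta+1/\kappa$ and an efficient test with advantage at least $1-4\delta-2^{-\kappa}$.*

## 3 Controlled Constructions

In both constructions, a view contains its style, a share of a secret, and a *tag* that determines the secret but hides it computationally. Two typical views of a class reveal the secret by linear algebra, which gives transparency.

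For rigidity, we use rare *locked* pairs: views of the same class whose shares fail to reveal the secret. A locked partner of $X$ is indistinguishable from a *forged* partner, which can be produced from $X$ without knowing its class. Both kinds of partner are spread very evenly. Once enough about the style of $X$ has been forgotten, the locked partner looks like a positive and the forged partner looks like a negative.

**Lemma 1 (Locked and forged partners).** *Write the styles of an ideal source as $u=(a,v)\in\mathcal A\times\mathcal V$. Suppose there are random partners $S^{\rm L},S^{\rm F}$ of $X$ and a number $\Lambda$ such that:*

- **(P1)** *$S^{\rm F}$ is efficiently samplable from $X$, and $(X,S^{\rm L})$ is indistinguishable from $(X,S^{\rm F})$.*
- **(P2)** *Fix any $t$, any $v$, and any $A\subseteq\mathcal A$ with $|A|\ge\Lambda$. If $X=\mathsf{view}(t,(a,v))$ with $a$ uniform on $A$, then $S^{\rm L}$ is within distance $1/\kappa$ of $P_{S|T=t}$, and $S^{\rm F}$ is within distance $1/\kappa$ of $P_S$.*

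*Then every efficient encoder and test satisfy*
$$\mathrm{Adv}(Z;D)\le\rho(Z)+\frac3\kappa+\frac{2+\log(\Lambda|\mathcal V|)}{H(U)}+\mathrm{negl}.$$

**Construction I - Masked Tables (Theorem 1).** Let $\mathbb F$ be the field of size $q=2^\kappa$. The strong extractors of Guruswami et al. (2009) give a polynomially bounded $R$ and an efficient map $\mathrm{Ext}:\mathbb F^\kappa\times[R]\to\mathbb F$ with the following property. If $a$ is uniform on a set of size at least $q^3$ and $i$ is independent and uniform, then $(i,\mathrm{Ext}(a,i))$ is within distance $\kappa^{-3}$ of uniform.

By repeating seeds, assume $R\ge\kappa^3$. Identify $[R]$ with a subset of $\mathbb F$, and let $\chi_i(a)$ be the first bit of $\mathrm{Ext}(a,i)$. Put
$$\Gamma=\kappa^2R,\qquad\Omega=[\kappa]\times\{\{i,i'\}:i,i'\in[R]\}\times\{0,1\}.$$

A *class* is $t=(k,w,c,d,\pi)$, where $k,w\in\mathbb F^R$, $c,d\in\mathbb F^\kappa$, and $\pi:\Omega\to\{\pm1\}^\Gamma$ is a table.

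Let $\ell_0$ be the bit length of $(k,c,\pi)$, and let $\mathbb K$ be the field of size $2^{2\ell_0+2\kappa}$. Take $G:\mathbb F\to\mathbb K^2$ from Assumption 1, and let $\iota$ embed $(c,\pi)$ in $\mathbb K^2$ by padding. For public matrices $B_0,\dots,B_R\in GL_2(\mathbb K)$, chosen in Appendix B, define
$$\theta=(\theta_0,\theta_1)=B_0\,\iota(c,\pi)+\sum_{i=1}^RB_i\,G(k_i).$$

A *style* consists of $a\in\mathbb F^\kappa$ and $v=(\alpha,\beta,r,m,e)$. Here $\alpha,\beta\in\mathbb F$, the element $r$ lies in a fixed copy of $\{0,1\}^\kappa$ inside $\mathbb K$, $m\in[R]^\kappa$, and $e\in\{0,1\}^\kappa$. The style determines evaluation points and a mask:
$$z_i(u)=\mathrm{Ext}(a,i)+\alpha+\beta i,\qquad \mathcal M(u)=\{(j,\{m_j,i\},\chi_i(a)\oplus e_j):j\in[\kappa],\ i\in[R]\}.$$

The *view* is $(u,b,y,\Phi,\tau)$, where
$$b_j=c_ja_j+d_j,\qquad y_i=k_iz_i(u)+w_i+\sum_{j=1}^\kappa c_ja_j^2,\qquad\tau=\theta_0+r\theta_1,$$
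and $\Phi$ is the table $\pi$ with all entries outside $\mathcal M(u)$ set to zero.

**Construction II - Random Matrices (Theorem 2).** A class is $t=(k,w)\in\mathbb F_p^\kappa\times\mathbb F_p^\kappa$. A style consists of $M\in\mathbb F_p^{\kappa\times\kappa}$ and $h\in(\mathbb G\setminus\{1\})^\kappa$. The view is
$$\big(M,\ \ y=Mk+w,\ \ \tau=(h_i,h_i^{k_i})_{i\le\kappa}\big).$$
Two views reveal $k$ when $M-M'$ is invertible. In a locked pair this difference is singular.

**Remarks on scope.** In both sources, membership in a *known* class is easy to test. So $Z=T$ attains advantage $1-\mathrm{negl}$ with an efficient head, and the difficulty lies in computing one encoder that serves unseen classes. The restriction to efficient heads and one reference view matters. The tag and its randomness have $\rho=o(1)$, and they suffice for verification by a head that is unbounded or that already knows the class.

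## 4 Related Work

Minimal sufficiency across views was proposed by Federici et al. (2020) and Tsai et al. (2021). Dubois et al. (2021) characterize the optimal compression rate through maximal invariants. Tosh et al. (2021) and Lin & Mei (2025) derive downstream guarantees from redundancy and approximate sufficiency. Wang et al. (2022) show that minimality can hurt when task information is not shared between the views. In our sources it is all shared, and the obstruction is computational. Xu et al. (2020) and Dubois et al. (2020) measure information through restricted decoders. We adopt that viewpoint and prove a lower bound for encoders.

Two lines of complexity theory are closest to our results. Blass & Gurevich (1984) and Fortnow & Grochow (2011) ask whether an efficiently decidable equivalence relation must have an efficient complete invariant. The former give oracle separations, and the latter show that a positive answer implies $\mathrm{UP}\subseteq\mathrm{BQP}$. Our results are average-case and also exclude partial and randomized invariants. Our test misses a negligible fraction of equivalent pairs, so we do not settle their worst-case question.

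Harsha et al. (2007) construct efficiently computable functions for which low communication requires heavy computation. Their reduction pays exponentially in the communication. We bound retained information instead of message length, obtain the optimal leading constant from polynomial hardness, and do so for conditionally independent, identically distributed views.

Several ingredients are borrowed. We use linear secret sharing (Shamir, 1979), binding by a random public string (Naor, 1991), tags of the form $(h,h^k)$ (Canetti, 1997), and the equivalence of extractors and samplers (Zuckerman, 1997). Alternating extraction with a computational step is familiar from forward-secure storage (Dziembowski, 2006). Lemma 2 is related to communication lower bounds for matrix singularity (Sun & Wang, 2012). Theorem 4 applies standard resampling and correlated sampling; Bun et al. (2023) study the relation between correlated sampling and one-way functions.

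## 5 Conclusion

Under standard assumptions, the compression gap of multi-view learning has a computational part that conditional mutual information does not detect. It can be nearly the whole input when the information-theoretic gap is zero. A general guarantee that SSL discards irrelevant information therefore needs more than redundancy, conditional independence and optimal extraction. An accurate conditional generator is one sufficient addition.

Our sources are synthetic and have exponentially many classes, and we make no claim that natural data are rigid. It remains open whether arbitrary injective one-way functions suffice for Theorem 1.

## A Proof for Lemma 1

Put $\gamma=1/\kappa$ and $f_z(s)=\Pr[D(z,s)=1]$. For a view $x$ of class $t$ and an encoder output $z$, define
$$p_1=\mathbb E[f_z(S)|T=t],\quad p_2=\mathbb E[f_z(S^{\rm L})|X=x],\quad p_3=\mathbb E[f_z(S^{\rm F})|X=x],\quad p_4=\mathbb Ef_z(\tilde S).$$
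Evaluated at $(X,Z)$, these satisfy $\mathrm{Adv}(Z;D)=\mathbb E[p_1-p_4]$. Let $\mathcal E$ be the event that $p_1-p_2>\gamma$ or $p_3-p_4>\gamma$.

*The event $\mathcal E$ is at least as likely as the advantage, up to small terms.* Given $(x,z)$, both $p_3$ and $p_4$ can be estimated efficiently by sampling. Estimate $p_3-p_4$ to within $\gamma/2$, with failure probability $2^{-\kappa}$. Set $J=1$ if the estimate is at most $3\gamma/2$, and $J=0$ otherwise. Unless the estimate fails,
$$p_1-p_4\le\mathbf 1_{\mathcal E}+3\gamma+J\,(p_2-p_3).\tag{2}$$
Indeed, if $J=0$ then $p_3-p_4>\gamma$, so $\mathcal E$ holds. If $J=1$ then $p_3-p_4\le2\gamma$, and we add the inequality $p_1-p_2\le\mathbf 1_{\mathcal E}+\gamma$.

Consider the efficient test that receives $(x,s)$, computes $z=F(x)$ and $J$, and outputs $J\cdot D(z,s)$. Its acceptance probabilities on $(X,S^{\rm L})$ and $(X,S^{\rm F})$ differ by $\mathbb E[J(p_2-p_3)]$. This is negligible by (P1). Taking expectations in (2) gives
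$$\mathrm{Adv}(Z;D)\le\Pr[\mathcal E]+3\gamma+\mathrm{negl}.\tag{3}$$

*On $\mathcal E$, the input lies in a short list.* Fix $z,t,v$. Fewer than $\Lambda$ values of $a$ have $p_1-p_2>\gamma$, since otherwise averaging over them contradicts (P2). The same holds for $p_3-p_4>\gamma$. So on $\mathcal E$, the view $X$ belongs to a set of size at most $2\Lambda|\mathcal V|$ determined by $(Z,T)$. Hence
$$H(X|Z,T)\le1+\log(2\Lambda|\mathcal V|)+(1-\Pr[\mathcal E])H(U).$$
Since $H(X|T)=H(U)$, this rearranges to
$$\Pr[\mathcal E]\le\rho(Z)+\frac{2+\log(\Lambda|\mathcal V|)}{H(U)}.$$
Combining with (3) proves the lemma. ∎

## B Proofs for Theorems 1 and 2

### B.1 Proof of Theorem 1

Primes denote the coordinates of a second view. We take $\kappa$ large.

**The source is ideal.** Choose $B_0,\dots,B_R$ independently and uniformly. Fix $r$ and two distinct values of $(k,c,\pi)$. Since $G$ and $\iota$ are injective, the difference of the two vectors $\theta$ contains a term $B_i\eta$ with $\eta\ne0$. This term is uniform on $\mathbb K^2\setminus\{0\}$ and independent of the other terms. The two tags therefore agree with probability at most $|\mathbb K|/(|\mathbb K|^2-1)\le2/|\mathbb K|$.

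A union bound over at most $2^{2\ell_0+\kappa}$ choices shows that, with probability at least $1-2^{1-\kappa}$, no such agreement occurs. Fix matrices with this property. Then $(r,\tau)$ determines $(k,c,\pi)$, and the rest of the view determines $d$ and $w$. So $\mathsf{view}$ is injective.

**Transparency.** Take two views of one class. Suppose that $r\ne r'$, that $a_j\ne a_j'$ for all $j$, and that $z_i(u)\ne z_i(u')$ for all $i$. For every $u$, this fails for at most a fraction $(1+\kappa+R)/q$ of the styles $u'$.

We recover $c$ from $b-b'$, then $k$ from $y-y'$, and then $d,w$. The two tags give $\theta$, and subtracting $\sum_iB_iG(k_i)$ and applying $B_0^{-1}$ gives $\pi$.

On an arbitrary pair $(x,s)$, the test $\mathsf{Eq}$ runs this procedure. It accepts only if it obtains a class $t$ with $\mathsf{view}(t,u)=x$ and $\mathsf{view}(t,u')=s$. By injectivity, it never accepts views of different classes.

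**Inner products.** Every mask has $\kappa R$ elements, so $\|\Phi\|^2=\kappa R\Gamma$. For each $j$, two masks share an element $(j,\{m_j,m_j'\},\cdot)$ exactly when
$$\chi_{m_j'}(a)\oplus e_j=\chi_{m_j}(a')\oplus e_j'.\tag{4}$$
Over uniform $e'$, these are independent events of probability $1/2$. The masks thus intersect with probability at least $1-2^{-\kappa}$. For a positive pair, each common element contributes $\Gamma$ to the inner product.

For independent views, the inner product given the styles is a sum of at most $\kappa R\Gamma$ independent signs. By Hoeffding's inequality, it exceeds $\Gamma/2$ with probability at most $\exp(-\Gamma/(8\kappa R))=\exp(-\kappa/8)$.

**The partners.** Call $(b,y,\Phi)$ the *body* of a view. Given the style, $b$, $y$ and the unmasked table entries are uniform. Because of the pads $d$ and $w$, they are independent of $k$, $c$ and the remaining table entries. So the tag can be sampled from its conditional law, given the style and the body, by drawing those hidden variables afresh. We call this *completion*.

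Given $X$ with style $u$, draw a style $u'$ as follows.

1. Draw $i\in[R]$ and $a',\beta',r'$ uniformly. Draw each $m_j'$ uniformly from $[R]\setminus\{m_j\}$.
2. Choose $\alpha'$ so that $z_i(u')=z_i(u)$.
3. Choose each $e_j'$ so that (4) fails.

The masks $\mathcal M(u)$ and $\mathcal M(u')$ are then disjoint.

The locked partner is $S^{\rm L}=\mathsf{view}(T,u')$.

The forged partner $S^{\rm F}$ also has style $u'$. Its vector $b'$, its coordinates $y_l'$ for $l\ne i$, and its table entries on $\mathcal M(u')$ are fresh and uniform. We set
$$y_i'=y_i+\sum_j(b_j'-b_j)(a_j'+a_j),\tag{5}$$
and obtain its tag by completion. This is efficient given $X$.

**Verification of (P1).** Let $\mathcal H$ be the law of $(X,S^{\rm F})$ with both tags replaced by independent uniform elements of $\mathbb K$.

In $(X,S^{\rm F})$, given both styles and both bodies, the tags are independent completions. Each uses a vector $\theta$ containing a term $B_1G(k_1)$ with its own fresh $k_1$. Two applications of Assumption 1 show that $(X,S^{\rm F})$ is indistinguishable from $\mathcal H$.

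For the locked pair, condition on $(i,u,u')$, which has the same law in both experiments. Except with probability $(\kappa+R)/q$, we have $r\ne r'$, $a_j\ne a_j'$ for all $j$, and $z_l(u)\ne z_l(u')$ for all $l\ne i$. For the last claim, note that
$$z_l(u')=z_i(u)+\mathrm{Ext}(a',l)-\mathrm{Ext}(a',i)+\beta'(l-i)$$
is uniform over the choice of $\beta'$.

On this event, consider the linear map
$$(c,d,k,w)\longmapsto\big(b,\ b',\ y,\ (y_l')_{l\ne i},\ k_i\big).$$
The recovery procedure above inverts it, and the dimensions agree, so it is a bijection. The remaining coordinate satisfies (5), because $z_i(u)=z_i(u')$ and
$$c_j(a_j'^2-a_j^2)=(b_j'-b_j)(a_j'+a_j).$$
The masks are disjoint, so the two sets of revealed table entries are independent. Hence the bodies have the same conditional law as in $\mathcal H$.

The bijection also shows that the bodies, together with $c$, $\pi$ and $(k_l)_{l\ne i}$, can be sampled efficiently without $k_i$, which remains independent and uniform. By Assumption 1, we may replace $G(k_i)$ with a uniform vector. Then $\theta$ is uniform and independent of the bodies. Since $r\ne r'$, the two tags become independent and uniform. So $(X,S^{\rm L})$ is also indistinguishable from $\mathcal H$.

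**Verification of (P2).** Take $\Lambda=q^6$. Fix $t$ and $v$, and let $a$ be uniform on a set of size at least $q^6$. At a cost of $\kappa/R$ in distance, treat each $m_j'$ as uniform on $[R]$. Given the variables drawn in step 1, the pair $(\alpha',e')$ is a fixed shift of
$$\big(\mathrm{Ext}(a,i),\ \chi_{m_1'}(a),\dots,\chi_{m_\kappa'}(a)\big).\tag{6}$$

Reveal the entries of (6) one at a time, each with its seed. At any stage, given the seeds so far, the revealed entries split the possible values of $a$ into at most $q^2$ cells. Except with probability $q^2q^3/q^6=1/q$, the cell containing $a$ has size at least $q^3$. The next seed is fresh, so the extractor property applies. Consequently (6), jointly with the variables of step 1, is within distance $(\kappa+1)(\kappa^{-3}+1/q)$ of uniform. This bounds the distance of $u'$ from uniform, and hence that of $S^{\rm L}$ from $P_{S|T=t}$.

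For $S^{\rm F}$, it remains to treat $y_i'$. Condition on the variables of step 1 and on (6). Since $t$ and $v$ are fixed, $b$ and $y$ are functions of $a$. Equation (5) thus has the form
$$y_i'=\langle b',a+a'\rangle+\varphi(a),$$
where $\varphi$ does not depend on $b'$. Two distinct values of $a$ give the same $y_i'$ with probability exactly $1/q$ over $b'$.

The leftover hash lemma (Håstad et al., 1999) states that such a hash, applied to a uniform element of a set of size $L$, is within distance $\frac12\sqrt{q/L}$ of uniform jointly with its seed. Here $L\ge q^3$ except with probability $1/q$, so this step costs at most $2/q$.

A uniform style and a uniform body, after completion, have law $P_S$. For either partner the total distance is at most
$$\kappa/R+(\kappa+1)(\kappa^{-3}+1/q)+2/q\le1/\kappa.$$

Finally, $\log(\Lambda|\mathcal V|)=O(\kappa\log\kappa)$ and $H(U)\ge\kappa^2$. Lemma 1 gives rigidity with the stated error. ∎

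### B.2 Proof of Theorem 2

For $m\in\{\kappa,\kappa+1\}$, define a law $\mathcal D_m$ on $\mathbb F_p^{\kappa\times m}$. Draw a uniform nonzero $\xi\in\mathbb F_p^\kappa$, and then a uniform matrix $W$ with $\xi^\top W=0$.

**Lemma 2 (Mixing).** *Let $Y$ be uniform on a set of at least $p^{4\kappa+5}$ matrices in $\mathbb F_p^{\kappa\times m}$, and let $W\sim\mathcal D_m$ be independent of $Y$. Then $Y+W$ is within distance $p^{-1/2}$ of uniform.*

*Proof.* Take an independent copy $(Y',W',\xi')$. The $\chi^2$-divergence of $Y+W$ from uniform satisfies
$$1+\chi^2=p^{\kappa m}\Pr[Y+W=Y'+W'].$$
If $\xi$ and $\xi'$ are not parallel, then $W-W'$ is uniform. They are parallel with probability at most $p^{1-\kappa}$. In that case $W-W'$ is uniform on the $p^{(\kappa-1)m}$ matrices annihilated by $\xi^\top$. Therefore
$$\chi^2\le p^{1-\kappa+m}\Pr[\xi^\top(Y-Y')=0].$$

At most $p^{2\kappa+2m}\le p^{4\kappa+2}$ matrices have rank at most two. So $Y-Y'$ has rank at most two with probability at most $p^{-3}$. A matrix of higher rank is annihilated by $\xi^\top$ with probability at most $p^{-3}$. Hence $\chi^2\le2/p$, and the distance is at most $\frac12\sqrt{2/p}$. ∎

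**The source is ideal and transparent.** The tag determines $k$, and then $y$ determines $w$. Also $H(T)=2\kappa\log p$ and $H(U)\ge\kappa^2\log p$.

For fixed $M$, the matrix $M-M'$ is singular with probability at most $1/(p-1)$. When it is invertible, $\mathsf{Eq}$ computes $k=(M-M')^{-1}(y-y')$ and checks both tags against $k$. If both checks pass, then $y-Mk=y'-M'k$, so the classes agree.

**The partners.** In a single view, $[M\,|\,y]$ is uniform, and the tag is independent of it and uniform on $((\mathbb G\setminus\{1\})\times\mathbb G)^\kappa$.

The locked partner is the view of class $T$ with matrix $M+W$, where $W\sim\mathcal D_\kappa$, and with a fresh $h'$. Its vector is $y+Wk$.

The forged partner has $[M'\,|\,y']=[M\,|\,y]+[W\,|\,e]$, where $[W\,|\,e]\sim\mathcal D_{\kappa+1}$, and an independent uniform tag.

**Verification of (P2).** Take $a=M$, $v=h$ and $\Lambda=p^{4\kappa+5}$. Apply Lemma 2 to $M$ for the locked partner, and to $[M\,|\,Mk+w]$ for the forged partner.

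**Verification of (P1).** The pair $(\xi,W)$ has the same law for both partners. Given $\xi$, the columns of $W$ are independent and uniform in $\xi^\perp$. Except with probability $\kappa/(p-1)$, every $\kappa-1$ of them are linearly independent. Then $W$ has image $\xi^\perp$, and its kernel is spanned by a vector $\eta$ with no zero entry. Condition on such a pair $(\xi,W)$.

In the locked pair, $e=Wk$ is uniform on $\xi^\perp$, as it is in the forged pair. The pair $(M,y)$ is uniform and independent of $k$. Given $(M,y,e)$, we can therefore write $k=k^0+\sigma\eta$, where $k^0$ is efficiently computable and $\sigma$ is uniform in $\mathbb F_p$. The two tags consist of $2\kappa$ pairs
$$\big(h,\ h^{k_i^0}(h^\sigma)^{\eta_i}\big),$$
each with an independent base $h$.

Under Assumption 2, polynomially many pairs $(h,h^\sigma)$ are indistinguishable from independent uniform pairs (Naor & Reingold, 2004). Indeed, from a challenge $(g^\sigma,g^b,g^c)$, form $(g^{\alpha+b\beta},g^{\sigma\alpha+c\beta})$ with fresh uniform $\alpha,\beta$. This has the form $(h,h^\sigma)$ if $c=\sigma b$, and is uniform on $\mathbb G^2$ otherwise. Excluding $h=1$ changes the laws negligibly.

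Every $\eta_i$ is nonzero, so this replacement makes both tags independent and uniform. The result is the conditional law of $(X,S^{\rm F})$, which proves (P1).

Finally, $\log(\Lambda|\mathcal V|)\le(5\kappa+5)\log p$. Lemma 1 gives rigidity with error $O(1/\kappa)$. ∎

## C Proof for Proposition 1

*Part 1.* Regard $F(x)$ as a bit string of fixed length. For a string $\xi$ of that length, let $F_\xi(x)=\langle\xi,F(x)\rangle\bmod2$. This one-bit encoder has $\rho\le1/\kappa$. Averaged over uniform $\xi$, the test "$F_\xi(s)=z$" has advantage
$$\tfrac12\big(\Pr[F(X)=F(S)]-\Pr[F(X)=F(\tilde S)]\big).$$
Fix the best $\xi$ for each $\kappa$ and apply (1). For a minimal sufficient $F$, the two probabilities would be $1$ and $1/|\mathcal T|$.

*Part 2.* Suppose an inverter succeeds with probability $\varepsilon$. By fixing its coins, we may assume that it is deterministic. Let $F(x)=t$ if it returns a valid preimage $(t,u)$, and $F(x)=\bot$ otherwise. Then $H(Z|T)\le1$.

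By Jensen's inequality, the test "$F(s)=z\ne\bot$" accepts positive pairs with probability at least $\varepsilon^2$. It accepts independent pairs with probability at most $2^{-\kappa}$. So (1) gives $\varepsilon=o(1)$. ∎

## D Proofs for Theorems 3 and 4

### D.1 Proof of Theorem 3

*Part 1.* Take
$$C(x,s)=\mathsf{Eq}(x,s)+2^{-\kappa},\qquad Q(s|x)=(1-2^{-\kappa})\frac{\mathsf{Eq}(x,s)}{|\mathcal U|}+\frac{2^{-\kappa}}{|\mathcal X|}.$$
Since $\mathsf{Eq}$ accepts only within a class, $Q$ sums to at most one. Except with negligible probability, $\mathsf{Eq}$ accepts the positive and rejects all the negatives. On that event, the quantities averaged in the two objectives are at least $\log n-\log(1+n2^{-\kappa})$ and $H(T)+\log(1-2^{-\kappa})$, respectively. Both are always at least $-\kappa-1$. This gives the two bounds.

For the inner-product critic, Theorem 1 gives a value of at least $\log n-\log(1+n2^{-\Gamma/2})$ except with negligible probability. The value is always polynomially bounded in magnitude, so the same conclusion follows.

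*Part 2.* We treat both objectives together.

- For $\mathrm L_{CL}$, let $\ell$ be the logarithm inside the expectation, and put $L=\log n$.
- For $\mathrm L_{FP}$, let $\ell=\log(|\mathcal X|\,Q(S|Z))$, and put $L=H(T)$.

In each case the objective equals $\mathbb E\ell$, and $L\to\infty$.

We have $\mathbb E2^\ell\le2^L$. In the first case this holds pointwise. In the second it holds because, given $(Z,T)$, the view $S$ is uniform on a class of size $|\mathcal U|$. Markov's inequality then gives
$$\mathbb E(\ell-L)_+\le\int_0^\infty2^{-s}\,ds<2.$$

If $S$ is replaced by $\tilde S$, then $\mathbb E2^\ell\le1$. This follows from exchangeability of the candidates in the first case, and from the normalization of $Q$ in the second.

Put $j=\lceil\sqrt L\rceil$. The test "$\ell>j$" is efficient, drawing its own negatives if needed. It accepts independent pairs with probability at most $2^{-j}$. By (1), it accepts positive pairs with probability at most $\rho(Z)+o(1)$. Finally,
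$$\ell\le j+L\,\mathbf 1[\ell>j]+(\ell-L)_+,$$
so $\mathbb E\ell\le(\rho(Z)+o(1))L$.

*Part 3.* The erasure encoder has $I(Z;X|T)=\rho H(U)$. On unerased inputs, use $\mathsf{Eq}$ and the heads of part 1. On erased inputs, use the test that rejects, a constant critic, and the uniform predictor, each of which contributes zero. ∎

### D.2 Proof of Theorem 4

Note that $\Delta=\mathbb E\,\mathrm{KL}(P_{S|X}\,\|\,Q(\cdot|X))$. We use the following observation. Suppose $S'$ is independent of $X$ given $T$, and $\Pr[Z\ne S']\le\varepsilon$. With $J=\mathbf 1[Z\ne S']$,
$$I(Z;X|T)\le I(Z,J;X|T,S')\le1+\varepsilon H(U).\tag{7}$$

*Part 1.* By Pinsker's and Jensen's inequalities, we can couple $Z$ with a fresh view $S'$ of class $T$ so that $\Pr[Z\ne S']\le\sqrt\Delta$. Then (7) bounds $\rho(Z)$. The pairs $(S',S)$ and $(S',\tilde S)$ have the laws of $(X,S)$ and $(X,\tilde S)$. So each acceptance probability changes by at most $\sqrt\Delta$.

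*Part 2.* Let $P_j(t,s_{<j})$ and $Q_j(x,s_{<j})$ be the true and modeled probabilities that bit $j$ equals one. Draw $\omega$ uniformly from $[0,1)^N$, independently of $X$, and generate
$$S_j'=\mathbf 1[\omega_j<P_j(T,S'_{<j})],\qquad Z_j=\mathbf 1[\omega_j<Q_j(X,Z_{<j})].$$
Given $X$, the string $S'$ has law $P_{S|X}$. A first disagreement at position $j$ requires $\omega_j$ to fall between $P_j(T,S'_{<j})$ and $Q_j(X,S'_{<j})$. By Pinsker's inequality, Cauchy–Schwarz and the chain rule for relative entropy,
$$\Pr[Z\ne S']\le\sum_{j=1}^N\mathbb E\,\big|P_j(T,S'_{<j})-Q_j(X,S'_{<j})\big|\le\sqrt{N\Delta}=\delta.$$

Fix an $\omega$ for which this bound holds. Then $Z=F(X)$ is deterministic. It is efficient, because comparison with the dyadic outputs of $Q$ uses only polynomially many bits of $\omega$.

Now $S'$ is a function of $T$ and is a view of class $T$. Inequality (7) bounds $\rho(Z)$. The test "$F(s)=z$" accepts positive pairs with probability at least $1-2\delta$. It accepts independent pairs with probability at most $2\delta+2^{-\kappa}$. ∎
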